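# Rectified Linear Depth of Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei, Luo, Yau and Gu describe data by a manifold whose charts are ReLU encoders and decoders, and they count charts and linear pieces. We ask how many *layers* the charts need when the width, the number of charts and the embedding of the manifold are all free.

We prove that a closed manifold has an atlas of exact autoencoders with one ReLU layer each if and only if it is smoothable and its rational Pontryagin classes vanish. In that case each chart of an $m$-manifold needs only an affine encoder and a decoder with $2m$ hidden neurons. The reconstructed manifold can be taken arbitrarily close to any smooth embedding in dimension at least $2m+1$. Every other closed piecewise linear manifold needs exactly two layers. An example is the shape space of four landmarks in the plane.

## 1 Introduction

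In the geometric account of deep learning given in [9], an encoder is a chart of the data manifold, a decoder is the inverse of that chart, and the output of a ReLU autoencoder is a polyhedral copy of the manifold. A closed manifold requires several charts. The difficulty of a manifold is measured in [9] by its *linear rectifiable atlases*, whose encoders are affine, and every fixed network is shown to fail on some manifold.

The hard manifolds in [9] are crumpled disks, which become easy once they are straightened. This leaves a natural question: *can the topology of a manifold defeat a given depth, at every width and in every embedding?*

**Rectified Linear Depth.** Cover an embedded manifold by charts, each reconstructed exactly by its own autoencoder, with latent dimension equal to the dimension of the manifold. Count the ReLU layers of the encoder and the decoder together. We call the least number that works, over all embeddings and all covers, the *rectified linear depth*. Depth one means that there is a linear rectifiable atlas whose decoders have one hidden layer.

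**Topological Obstruction.** One hidden layer can approximate any smooth patch. The difficulty is to make the approximating patches coincide on their overlaps, so that their union is a manifold. We show that such a union carries a connection whose Pontryagin character forms are identically zero.

**Shallow Reconstruction.** For smooth manifolds there is no further obstruction. A single neuron can switch a shear on and off, and by a theorem of Suslin in algebraic $K$-theory this move produces every stable vector bundle of finite order.

### 1.1 Contributions

For every closed connected topological manifold $M$ of positive dimension, Theorem 6.1 gives

$$
\operatorname{depth}(M)=
\begin{cases}
1 & \text{if $M$ is smoothable and its rational Pontryagin classes vanish,}\\
2 & \text{for every other $M$ with a piecewise linear structure,}\\
\infty & \text{if $M$ has no piecewise linear structure.}
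\end{cases}
$$

The new content is the characterization of depth one, and both directions are proved in a stronger form. The obstruction (Theorem 4.2) applies to any abstract atlas whose transition maps have one hidden layer. The construction (Theorem 5.3) approximates a prescribed embedding and uses a fixed small architecture. The upper bound of two layers follows from [3, 19].

### 1.2 Organization

Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 proves the obstruction and Section 5 the converse. Section 6 derives the classification and gives examples.

## 2 Previous Works

**Chart Autoencoders.** Shaham, Cloninger and Coifman [15] used atlases of linear charts to approximate functions on manifolds. Schonsheck, Chen and Lai [14] studied autoencoders with several charts. The closest work is that of Paluzo-Hidalgo and Ike [13]. They recover the tangent bundle and its first Stiefel–Whitney class from a smooth autoencoder atlas, and observe that characteristic classes obstruct the use of a single chart. Their obstruction disappears when more charts are allowed, and it does not involve depth.

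**Exact Depth of ReLU Networks.** Every continuous piecewise linear (PL) function with finitely many pieces is a ReLU network [1]. One hidden layer cannot compute $\max\{0,x,y\}$ [11]. Brunck, Hertrich, Ruess, Stade and Yehudayoff [3], and Zimmermann [19], proved that two hidden layers always suffice. These results concern a prescribed function. Here only the homeomorphism type of the manifold is prescribed, so a lower bound has to be global.

**Flat Bundles and Transverse Fields.** Flat bundles have zero rational Pontryagin classes [10, Appendix C]. Our curvature argument counts differentials, in the manner of Bott's vanishing theorem [2]. The idea of linearizing a polyhedral manifold by a field of projections goes back to Cairns and Whitehead; see [18]. The generic choice of biases in Section 5 is a transversality argument of the kind studied in [4].

## 3 Autoencoder Atlases

### 3.1 Concepts and Notations

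Throughout, $M$ is a closed connected manifold of dimension $m\ge1$, and $a_+=\max\{a,0\}$. Networks may have an output bias. A network with no ReLU layer is an affine map.

**Definition 3.1 (Rectified Linear Depth).** Let $\Sigma\subset\mathbb R^n$ be a topological $m$-manifold. An *autoencoder atlas* of $\Sigma$ is an open cover $\{U_\alpha\}$ together with ReLU networks
$$\varphi_\alpha:\mathbb R^n\to\mathbb R^m,\qquad \psi_\alpha:\mathbb R^m\to\mathbb R^n,\qquad \psi_\alpha\circ\varphi_\alpha=\mathrm{id}\ \text{ on }U_\alpha .$$
Its depth is the largest total number of ReLU layers in a pair $(\varphi_\alpha,\psi_\alpha)$. The number $\operatorname{depth}(M)$ is the least depth of an autoencoder atlas of any $\Sigma$ homeomorphic to $M$, in any $\mathbb R^n$. It is $\infty$ if there is no such atlas.

By invariance of domain, each $\varphi_\alpha|_{U_\alpha}$ is a chart.

**Definition 3.2 (Shallow Map).** A map on an open subset of a vector space is *shallow* if near each point it has the form
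$$x\mapsto c_0+Ax+\sum_i c_i\,(a_i(x)-s_i)_+ ,$$
where the sum is finite and the $a_i$ are linear forms.

These are the maps locally computed by one hidden layer. A positively homogeneous shallow map can be written globally as
$$\psi(x)=Ax+\sum_{H\in\mathcal H}c_H\,|a_H(x)|, \tag{1}$$
where the hyperplanes $H=\ker a_H$ are distinct and $c_H\ne0$. Its *odd part* $\frac12(\psi(x)-\psi(-x))=Ax$ is linear. It fails to be locally affine exactly on $\bigcup\mathcal H$.

**Definition 3.3 (Simple Manifold).** An $r$-manifold $W\subset\mathbb R^n$ is *simple* if each $p\in W$ has a chart that is the restriction of an affine map, sends $p$ to $0$, and has inverse
$$\psi(x)=p+Ax+\sum_{i=1}^r c_i\,(x_i)_+ . \tag{2}$$

Since $x_i=(x_i)_+-(-x_i)_+$, the map (2) is a network with one hidden layer of width $2r$.

### 3.2 Results Used

**(F1)** If the tangent microbundle of $M$ is isomorphic to a vector bundle $Q$, then the rational Pontryagin classes of $M$ are those of $Q$. If also $m\ge5$, then $M$ is smoothable [8, 12]. PL manifolds of dimension at most $4$ are smoothable [5].

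**(F2)** For a vector bundle over a finite connected complex, three conditions are equivalent: its rational Pontryagin classes vanish, its Pontryagin character vanishes in positive degrees, and its class in $\widetilde{KO}$ has finite order. For a smooth connection with curvature $\Omega$, the real Pontryagin character is represented in degree $4j$ by a constant multiple of $\operatorname{tr}\Omega^{2j}$ [10].

**(F3)** Let $GL^\delta$ be the group $\bigcup_kGL_k(\mathbb R)$ with the discrete topology. A map from $BGL^\delta$ to a CW complex that kills $SL(\mathbb R)\subset\pi_1$ extends over Quillen's plus construction $BGL^+$, uniquely up to homotopy [17, Chapter IV].

**(F4)** The map $BGL^+\to BO$ that extends the universal flat bundle comes from a map of spectra $K(\mathbb R)\to ko$. This map is an isomorphism on homotopy groups with $\mathbb Z/q$ coefficients, for every $q\ge2$ (Suslin [16]; see also [17, §VI.3]).

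## 4 Topological Obstruction

### 4.1 Main Ideas

Near any point, a manifold with shallow decoders is a cone divided into cells by a hyperplane arrangement. We study all linear charts of this cone that have a shallow inverse. After normalization they form a convex set, so they can be patched into a field of projections. Moreover, on each irreducible factor of the arrangement they vary with only *one* parameter $\lambda$. The curvature on that factor is then a multiple of $d\lambda$, and its square is zero.

### 4.2 Cell Decomposition

Let $V=\mathbb R^m$, and let $\psi:V\to\mathbb R^n$ be as in (1). Assume that $\pi_0\psi=\mathrm{id}$ for some linear map $\pi_0$. Put $C=\psi(V)$ and $L=\bigcap\mathcal H$, with $L=V$ if $\mathcal H$ is empty.

Call a linear map $\pi:\mathbb R^n\to V$ *admissible* if $\pi|_C$ is a homeomorphism onto $V$ with shallow inverse. In that case $\pi\psi(x)\ne\pi\psi(-x)$ for $x\neq 0$, so $\pi A$ is invertible. Let $\mathcal P$ be the set of admissible maps normalized by $\pi A=I$. It contains $\pi_0$.

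**Lemma 4.1 (Local Rigidity).** *The set $\mathcal P$ is convex. Moreover, there are a decomposition $V=L\oplus V_1\oplus\dots\oplus V_s$, affine functions $\lambda_j$ of $\pi$, and endomorphisms $B_{j,\tau}$ of $V_j$ for each chamber $\tau$ of $\mathcal H$, with the following property. For every $\pi\in\mathcal P$, the derivative of $\pi\psi$ on $\tau$ is the identity on $L$ and induces on $V/L$ the map*
$$\bigoplus_j\big(I+\lambda_j(\pi)B_{j,\tau}\big). \tag{3}$$

*Proof.* Choose a complement $V'$ of $L$, and let $\mathrm{pr}_L$ be the projection onto $L$ along $V'$. Let $R$ be the set of nonzero vectors on the one-dimensional faces of the induced arrangement in $V'$. Then $R=-R$, each closed chamber in $V'$ is generated by its vectors in $R$, and each $H\cap V'$ is spanned by vectors in $R$.

Choose $V'=\bigoplus V_j$ with $R\subset\bigcup V_j$ and with as many nonzero summands as possible. Put $R_j=R\cap V_j$. We have

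$(*)$ *a linear map of $V'$ having every $r\in R$ as an eigenvector is scalar on each $V_j$,*

since otherwise its eigenspaces would split $V_j$. Also $H\cap V'=\bigoplus(H\cap V_j)$, so each $H$ contains all the $V_j$ but one. Hence
$$\psi\Big(y+\sum x_j\Big)=Ay+\sum\psi(x_j)\qquad(y\in L,\ x_j\in V_j). \tag{4}$$

*Step 1: for $\pi\in\mathcal P$, the map $h=\pi\psi$ preserves every face.* Let $\mathcal H'$ be the arrangement of the shallow map $(\pi|_C)^{-1}$. The inverse of a linear chart is locally affine exactly where $C$ is locally an affine $m$-plane. Thus $h(\bigcup\mathcal H)=\bigcup\mathcal H'$. So $h$ maps chambers linearly onto chambers, and faces onto faces.

Around a face of codimension two, two distinct faces of codimension one lie in the same hyperplane exactly when they are opposite in the cyclic order. Any two codimension-one faces in a given hyperplane are joined by a chain of such pairs. Hence $h$ maps each $H\in\mathcal H$ onto some $H'\in\mathcal H'$. The identity
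$$h(x)-h(-x)=2x \tag{5}$$
gives $H\subset H'$, so $H'=H$. It also prevents $h$ from exchanging the two sides of $H$. Therefore $h$ preserves every face.

*Step 2: one parameter on each factor.* We have $h(y+x)=y+h(x)$ for $y\in L$. Let $\bar h$ be the induced map on $V/L\cong V'$. By Step 1 and (5),
$$\bar h(r)=(1+e(r))\,r,\qquad e(-r)=-e(r),\qquad |e(r)|<1\qquad(r\in R).$$
Take a second map $\pi'\in\mathcal P$, with corresponding $h'$ and $e'$. The map $h'h^{-1}=\pi'(\pi|_C)^{-1}$ is shallow, so the odd part of $\bar h'\bar h^{-1}$ is linear. This odd part multiplies $r\in R$ by
$$\frac12\left(\frac{1+e'(r)}{1+e(r)}+\frac{1-e'(r)}{1-e(r)}\right)=\frac{1-e(r)e'(r)}{1-e(r)^2}.$$
By $(*)$, this number is constant on each $R_j$. Taking $\pi'=\pi_0$ shows that $e^2$ is constant on $R_j$. It follows that $ee'$ is constant on $R_j$ for every $\pi'$.

Consequently there is a single function $\epsilon_j:R_j\to\{\pm1\}$ such that
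$$\bar h(r)=\big(1+\lambda_j(\pi)\epsilon_j(r)\big)\,r\qquad(r\in R_j,\ \pi\in\mathcal P), \tag{6}$$
with $|\lambda_j(\pi)|<1$. Evaluating at one $r$ shows that $\lambda_j$ is the restriction of an affine function. Choosing a basis of $V'$ among the vectors of $R$ in the closure of $\tau$ gives (3).

*Step 3: convexity.* Let $\pi$ lie in the convex hull of $\mathcal P$. Formula (6) persists, so $\bar h$ maps every face bijectively onto itself. Thus $\bar h$ and $h$ are homeomorphisms, and by (4) the map $\bar h$ acts on each $V_j$ separately. For $x\in V'$ we have $h^{-1}x=\bar h^{-1}x-\mathrm{pr}_L h\bar h^{-1}x$. Hence, on $V'$,
$$\psi h^{-1}=(I-A\,\mathrm{pr}_L\pi)\,\psi\bar h^{-1},\qquad
\psi\bar h^{-1}=(I-A\,\mathrm{pr}_L\pi_0)\,\psi h^{-1}.$$
Together with (4), this shows that $\pi$ is admissible exactly when $\psi\bar h^{-1}$ is shallow on each $V_j$. On $V_j$ we also have
$$(1-\lambda_j^2)\,\psi\bar h^{-1}=2\psi-\psi\bar h,$$
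because both sides are linear on chambers and agree on $R_j$. So $\pi$ is admissible exactly when $\psi\bar h$ is shallow on each $V_j$.

Finally, $\psi\bar h$ depends affinely on $\pi$, since $\bar h$ preserves each chamber and $\psi$ is linear there. Shallow maps form a vector space, so $\mathcal P$ is convex. ∎

### 4.3 Vanishing Condition

**Theorem 4.2 (Obstruction).** *If $M$ has an atlas whose transition maps are all shallow, then $M$ is smoothable and its rational Pontryagin classes vanish.*

*Proof.* Take a finite subatlas $\{(U_\alpha,\varphi_\alpha)\}$. It defines a PL structure. Choose compact subpolyhedra $D_\alpha\subset U_\alpha$ whose interiors cover $M$. Triangulate $M$ so that each $D_\alpha$ is a subcomplex and $\varphi_\alpha$ is defined and affine on each simplex meeting $D_\alpha$. Realize this triangulation in a Euclidean space.

*Step 1: convex sets of projections.* Put $X=\bigoplus_\alpha\mathbb R^m$. For a simplex $S$, define a map $F_S$ from the open star of $S$ to $X$. Its $\alpha$-component is $\varphi_\alpha$ if $S\subset D_\alpha$, and zero otherwise. Call $\alpha$ *interior at $S$* if the star of $S$ lies in $D_\alpha$. Every simplex has an interior index.

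Consider the linear maps $\pi:X\to\mathbb R^m$ such that

- $\pi$ depends only on the components that are interior at $S$;
- $\pi F_S$ is a chart on the open star of $S$, and $F_S$ is shallow in this chart.

Let $\mathcal K_S$ be the set of their kernels, a subset of the Grassmannian of subspaces of codimension $m$. The projection onto any interior component $\alpha_0$ qualifies, so $\mathcal K_S$ is nonempty.

The map $F_S$ is conical about any interior point of $S$. After centering there, $F_S\varphi_{\alpha_0}^{-1}$ extends to a homogeneous shallow map $\psi$, and the second condition says that $\pi$ is admissible. Thus, in the affine chart $\{\pi A=I\}$ of the Grassmannian, $\mathcal K_S$ is the intersection of $\mathcal P$ with a linear subspace. It is convex by Lemma 4.1.

If $S\subset S'$, then indices interior at $S$ are interior at $S'$, and $F_{S'}$ is obtained from $F_S$ by setting some of the other components to zero. Hence $\mathcal K_S\subset\mathcal K_{S'}$.

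*Step 2: a field of projections.* There is a smooth map $K$ from a neighborhood $O$ of $M$ to the Grassmannian that sends a neighborhood $O_S$ of each closed simplex $S$ into $\mathcal K_S$. We construct it one simplex at a time, in order of dimension. Near $\partial S$, the map already constructed takes values in $\mathcal K_S$. Extend it near $S$ by the convex combination $\chi K+(1-\chi)K_0$. Here $K_0\in\mathcal K_S$, and $\chi$ is a smooth cutoff equal to one near $\partial S$ and supported where $K\in\mathcal K_S$.

Let $Q$ be the smooth vector bundle over $O$ with fibers $Q_z=X/K(z)$. Choose a continuous map $F:M\to X$ whose $\alpha$-component equals $\varphi_\alpha$ on $D_\alpha$, and consider
$$M\times M\to Q|_M,\qquad (z,y)\mapsto[F(y)-F(z)]\in Q_z .$$
If $z$ and $y$ are near an interior point of $S$, this class equals $[F_S(y)-F_S(z)]$, which is injective in $y$. By compactness and invariance of domain, the map is an open embedding near the diagonal. So the tangent microbundle of $M$ is isomorphic to $Q|_M$, and $M$ is smoothable by (F1).

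*Step 3: a connection.* Choose neighborhoods $N_\tau$ of the $m$-simplices $\tau$ so small that the following holds: whenever several of them meet, the corresponding simplices meet in a face $S$, and the intersection of the neighborhoods lies in $O_S$. Replace $O$ by $\bigcup N_\tau$.

Over $N_\tau$, the constant linear map $dF_\tau$, followed by $X\to Q_z$, is an isomorphism onto $Q_z$. This trivialization defines a flat connection $\nabla^\tau$. Put $\nabla=\sum\chi_\tau\nabla^\tau$ for a smooth partition of unity subordinate to $\{N_\tau\}$.

Fix a point of $O$, and let $S$ be the intersection of the simplices $\tau$ whose neighborhoods contain it. Near this point $K(z)=\ker\pi(z)$, where $\pi(z)$ varies smoothly in the set $\mathcal P$ belonging to $S$. Use $\pi(z)$ to identify $Q_z$ with $V$. Since $\pi F_\tau=\pi F_S$ on the interior of $\tau$, a parallel frame for $\nabla^\tau$ is the derivative $J_\tau(z)$ of $\pi(z)\psi$ on the chamber determined by $\tau$. The connection form of $\nabla$ is therefore
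$$\omega=-\sum_\tau\chi_\tau\,dJ_\tau\,J_\tau^{-1}.$$

By Lemma 4.1, $\omega$ is block triangular. Its diagonal blocks are $0$ on $L$ and $\Theta_j\,d\lambda_j$ on $V_j$, where
$$\Theta_j=-\sum_\tau\chi_\tau B_{j,\tau}(I+\lambda_jB_{j,\tau})^{-1}.$$
So $\Omega=d\omega+\omega\wedge\omega$ is block triangular, with diagonal blocks $0$ and $d\Theta_j\wedge d\lambda_j$. Each of these blocks has square zero. Hence $\operatorname{tr}\Omega^r=0$ for all $r\ge2$, and (F1) and (F2) finish the proof. ∎

## 5 Shallow Reconstruction

### 5.1 Main Ideas

Suppose first that $TM$ is stably isomorphic to a flat bundle. Over a tubular neighborhood of $M$, the total space of that bundle has affine transition maps and is diffeomorphic to $M\times\mathbb R^\ell$. We embed a neighborhood of its zero section as a simple manifold, and cut out a copy of $M$ by shallow equations.

Flat bundles alone are not enough, since over a simply connected manifold they are all trivial. A neuron supplies one more move: the map $(x_1,x_2)\mapsto(x_1,x_2+(x_1)_+)$ is the identity on one side of a line and a shear on the other. Lemma 5.2 shows that switching a single shear on and off suffices.

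### 5.2 Bending and Slicing

**Lemma 5.1.** *Let $W\subset\mathbb R^n$ be a simple $r$-manifold and let $f$ be an affine function. For all but countably many $s\in\mathbb R$, the graph of $(f-s)_+$ over $W$ is simple, and $W\cap\{f=s\}$ is empty or a simple $(r-1)$-manifold.*

*Proof.* Cover $W$ by countably many charts (2), and exclude the values of $f$ at their centers. In such a chart,
$$f\psi(x)=f(p)+\sum_if_i(x_i),$$
where each $f_i$ is a linear combination of $x_i$ and $(x_i)_+$.

At a point where $f=s\neq f(p)$, some $f_j(x_j)$ is nonzero. Near that point $x_j\ne0$, so $\psi$ is affine in $x_j$, and $f_j$ is linear with nonzero slope. We can therefore replace the coordinate $x_j$ by $f-s$. Solving for $x_j$ expresses it as an affine function of $f-s$ and of the $x_i$ and $(x_i)_+$ with $i\neq j$. After recentering, the new chart again has the form (2), and $f-s$ is one of its coordinates. Both assertions follow at this point. Away from $\{f=s\}$, the function $(f-s)_+$ is locally affine. ∎

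### 5.3 Flat Bundles with a Shear

Let $e_2$ denote the second standard basis vector.

**Lemma 5.2.** *Let $M$ be smooth with vanishing rational Pontryagin classes. There are a vector bundle $E\to M$ stably isomorphic to $TM$, continuous functions $t,\rho$ on $M$, and a finite open cover $\{U_\alpha\}$ with linear fiber coordinates $\xi^\alpha\in\mathbb R^k$, such that:*

*(a) $\rho=0$ where $t\le-\frac12$, and $\rho=1$ where $t\ge\frac12$;*

*(b) over $\{|t|>\frac12\}$ the transition matrices are locally constant;*

*(c) over $\{|t|<3\}$ we have $\xi^\beta=\xi^\alpha+c_{\beta\alpha}\,\rho\,\xi^\alpha_1e_2$, where $c_{\beta\alpha}$ is a locally constant additive cocycle.*

*Proof.* By (F2), the class of $TM$ in $\widetilde{KO}(M)$ has finite order. By (F4), the cofiber of $K(\mathbb R)\to ko$ has uniquely divisible homotopy groups, so the cohomology theory it represents takes values in rational vector spaces. The class of $TM$ maps to zero there. Hence it lifts to a map $M\to BGL^+$.

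Let $N$ be the matrix $x\mapsto x_1e_2$. Form a space $Z$ by attaching a disk to $BGL^\delta$ along the loop $I+N$. On the disk, let $t$ be a radial coordinate running from $-4$ at the center to $4$ on the boundary, and put $t=4$ on $BGL^\delta$. Choose a function $\rho$ of $t$ as in (a).

Extend the universal flat bundle over the disk by using the gluing matrix $I+\rho N$ around the circle at level $t$. Near the center this is the product bundle. We obtain a map $\zeta:Z\to BO$.

Every elementary matrix other than $I$ is conjugate to $I+N$, so the inclusion $BGL^\delta\to Z$ kills $SL(\mathbb R)$. By (F3) it extends to a map $BGL^+\to Z$. By the uniqueness in (F3), the composite of this extension with $\zeta$ is homotopic to the map in (F4). Thus
$$M\to BGL^+\to Z\xrightarrow{\ \zeta\ }BO$$
classifies the stable tangent bundle.

By compactness, the image of $M$ lies in the union of the disk and $BGL_k(\mathbb R)^\delta$ for some $k\geq 2$. There $\zeta$ is represented by a bundle of rank $k$. Use the evident frames over two sectors of the annulus $\{|t|<4\}$, and flat frames over open subsets of $\{|t|>3\}$. Since $(I+\rho N)^c=I+c\rho N$, pulling back to $M$ gives (a)–(c). ∎

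### 5.4 Reconstructed Manifold

**Theorem 5.3 (Reconstruction).** *Let $M\subset\mathbb R^n$ be a smooth submanifold with vanishing rational Pontryagin classes, where $n\ge2m+1$. For every $\varepsilon>0$ there is a topological embedding $M\to\mathbb R^n$ that moves each point by less than $\varepsilon$ and whose image is a simple manifold.*

*Proof.* Take the data of Lemma 5.2.

*Step 1: the base.* Choose continuous functions $u_\alpha$ on $M$ such that the sets $\{u_\alpha>2\}$ cover $M$ and $\{u_\alpha\ge-2\}\subset U_\alpha$. Append to the given embedding smooth functions that approximate $t$ and the $u_\alpha$ within $\frac14$. This embeds $M$ in some $\mathbb R^d$.

Let $B\subset\mathbb R^d$ be a compact tubular neighborhood of radius less than $\min\{\frac14,\frac\varepsilon2\}$, with projection $q:B\to M$. Pull back $E$, its frames, the cover and $\rho$ by $q$. From now on, $t$ and $u_\alpha$ denote the corresponding *linear coordinates* of $\mathbb R^d$.

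On $B$, properties (a)–(c) hold with $\frac12$ replaced by $1$ and $3$ replaced by $2$. The sets $\{u_\alpha>1\}$ cover $B$, and $\{u_\alpha\ge-1\}\subset U_\alpha$.

*Step 2: replacing the shear by neurons.* Put
$$\gamma(t,a)=(t+a)_+-t_+\qquad(|a|\le1),$$
and $\gamma(t,a)=|a|\,\gamma(t,a/|a|)$ for $|a|>1$. Then $\gamma=0$ for $t\le-1$, and $\gamma=a$ for $t\ge1$.

Define a topological $\mathbb R^k$-bundle $\mathcal E\to B$ with fiber coordinates $x^\alpha$. Over $\{|t|>1\}$ use the transition matrices of $E$. Over $\{|t|<2\}$ use
$$x^\beta=x^\alpha+c_{\beta\alpha}\,\gamma(t,x_1)\,e_2 . \tag{7}$$
In (7) the first coordinate $x_1$ is common to all charts, so the cocycle condition holds. The two prescriptions agree on their overlap.

Let $\mathcal E_0$ be the open neighborhood of the zero section over $\operatorname{int}B$ on which $|x^\alpha_i|<\frac14$ for all $i$ whenever $u_\alpha\ge-1$.

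*Step 3: a simple embedding of $\mathcal E_0$.* Map $\mathcal E_0$ into Euclidean space by the base point $b\in\mathbb R^d$, the function $t_+$, and the functions
$$z_0=(t+x_1)_+-(t+x_1-\tfrac32)_+,\qquad z_{\alpha i}=(u_\alpha+x_i^\alpha-s_{\alpha i})_+ .$$
The constants $s_{\alpha i}\in(-\frac14,\frac14)$ are chosen below. The formula for $z_0$ is used on $\{|t|<2\}$; it equals $0$ for $t\le-1$ and $\frac32$ for $t\ge\frac74$, and is extended by these constants. The formula for $z_{\alpha i}$ is used on $\{u_\alpha>-1\}$; it vanishes for $u_\alpha\le-\frac12$, and is extended by zero.

Over $\{u_\alpha>1\}$ we have
$$x_i^\alpha=z_{\alpha i}-u_\alpha+s_{\alpha i}. \tag{8}$$
Hence the map is an embedding. Call its image $W$. We claim that $W$ is simple for suitable $s_{\alpha i}$.

Work near a point with $u_\alpha>1$. The image of $(b,x^\alpha,t_+,z_0)$ is simple, because its only nonlinearities are neurons in the two independent coordinates $t$ and $t+x_1$. On this image every $x^\beta$ is locally an affine function. For $|t|>1$ this follows from (b). For $|t|<\frac54$ it follows from (7) and the identity $\gamma(t,x_1)=z_0-t_+$.

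So each $z_{\beta i}$ is locally either zero or of the form $(f-s_{\beta i})_+$ with $f$ affine. Cover $\mathcal E_0$ by countably many such neighborhoods, and choose the $s_{\beta i}$ one after another by Lemma 5.1. Appending all the $z_{\beta i}$ then preserves simplicity. By (8), the coordinates $x^\alpha$ are affine functions of the others, so they can be dropped. This proves the claim.

*Step 4: a product structure on $W$.* Let $v^\alpha_i$ be the local frames of $E$, and let $\chi_\alpha$ be a partition of unity subordinate to the sets $\{u_\alpha>1\}$. Define
$$\Phi:\mathcal E\to E,\qquad \Phi=\sum_{\alpha,i}x_i^\alpha\,\chi_\alpha v_i^\alpha .$$
Over $\{|t|>1\}$ this map is $\xi^\alpha=x^\alpha$. Over $\{|t|<2\}$, by (c) and (7), it is
$$\xi^\alpha=x^\alpha+\Big(\sum_\beta\chi_\beta c_{\beta\alpha}\Big)\big(\gamma(t,x_1)-\rho x_1\big)e_2 .$$
So $\Phi$ is a bi-Lipschitz homeomorphism on each fiber, with uniform constants over the compact sets $\{u_\alpha\ge1\}$.

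Give $E$ a smooth structure. Replace each section $\chi_\alpha v_i^\alpha$ by a close smooth section supported in $\{u_\alpha>1\}$. On each fiber this changes $\Phi$ by a map with small Lipschitz constant. The new $\Phi$ is therefore still a uniformly bi-Lipschitz homeomorphism on fibers, and it preserves the zero section. It is now locally Lipschitz in $(b,x^\alpha)$ and preserves $b$, so it is locally bi-Lipschitz. By (8), its restriction to $W\cong\mathcal E_0$ extends to a smooth map on an ambient neighborhood of $W$.

The total space of $E$ over $\operatorname{int}B$ is diffeomorphic to that of $\nu\oplus E|_M$, where $\nu$ is the normal bundle of $M$ in $\mathbb R^d$. This bundle is stably trivial and has rank $\ell=d-m+k>m$, so it is trivial. We obtain a locally bi-Lipschitz open embedding
$$(q,g):W\to M\times\mathbb R^\ell$$
whose image contains $M\times\{0\}$, and in which $g$ is the restriction of an ambient smooth map. For a small closed ball $D\subset\mathbb R^\ell$ about $0$, the inverse $\Psi:M\times D\to W$ is defined and Lipschitz.

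*Step 5: cutting out $M$.* Extend $g$ smoothly from a neighborhood of the compact set $\Psi(M\times D)$ to an ambient ball. On that ball, approximate it in $C^1$ by a polynomial map. Every polynomial is a sum of univariate polynomials of linear forms. Replace each univariate polynomial by its PL interpolant at a sufficiently fine set of knots. This gives a map
$$G=\text{affine}+\sum_jc_j\,(f_j-s_j)_+$$
for which the sup norm and the Lipschitz constant of $G-g$ are as small as we wish.

Any sufficiently fine knots will do. By Lemma 5.1 we can choose them one after another so that the graph $W'$ of all these neurons over $W$ is simple. On $W'$ the map $G$ is affine. Applying Lemma 5.1 another $\ell$ times gives an arbitrarily small $v\in\mathbb R^\ell$ such that $W'\cap\{G=v\}$ is empty or a simple $m$-manifold.

For $p\in M$, the equation $G\Psi(p,w)=v$ says that $w$ is a fixed point of
$$w\mapsto v-(G-g)\Psi(p,w).$$
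With $v$ and $G-g$ small, this map is a contraction of $D$ into its interior, uniformly in $p$. It has a unique fixed point, which depends continuously on $p$. Hence the part $\Sigma$ of $W'\cap\{G=v\}$ lying over $\Psi(M\times\operatorname{int}D)$ is a simple manifold, and $q:\Sigma\to M$ is a homeomorphism.

*Step 6: returning to $\mathbb R^n$.* Projection onto the first $n$ coordinates sends the point of $\Sigma$ over $p$ to within $\varepsilon/2$ of $p$.

Cover $\Sigma$ by finitely many charts (2). Each lies in an affine subspace of dimension at most $2m$. Also, $\Sigma$ lies in finitely many affine $m$-planes, so the differences of its points lie in finitely many linear subspaces of dimension at most $2m+1$.

Since $n\ge2m+1$, a generic small perturbation of the projection is injective on all these subspaces. It therefore embeds $\Sigma$, and it has an affine inverse on each chart. Its image is the required simple manifold. ∎

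## 6 Learnable Condition

### 6.1 Classification

**Theorem 6.1 (Rectified Linear Depth of a Manifold).** *For a closed connected topological manifold $M$ of dimension $m\ge1$, the following are equivalent:*

1. *$\operatorname{depth}(M)=1$.*
2. *$M$ has an atlas with shallow transition maps.*
3. *$M$ is smoothable and its rational Pontryagin classes vanish.*
4. *$M$ embeds in $\mathbb R^{2m+1}$ with a linear rectifiable atlas whose decoders have one hidden layer of width $2m$.*

*If these conditions fail, then $\operatorname{depth}(M)=2$ when $M$ has a PL structure, and $\operatorname{depth}(M)=\infty$ otherwise.*

*Proof.* If a decoder $\psi_\alpha$ is affine, then $U_\alpha$ is open in an affine $m$-plane, and its encoder can be replaced by an affine one. This cannot happen for all charts of a closed manifold, so $\operatorname{depth}(M)\ge1$.

It also follows that in an atlas of depth one we may take every encoder to be affine. The transition maps $\varphi_\beta\psi_\alpha$ are then shallow, so 1 implies 2. Theorem 4.2 shows that 2 implies 3. Whitney's embedding theorem and Theorem 5.3 show that 3 implies 4. Clearly 4 implies 1.

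Any autoencoder atlas has PL transition maps. Conversely, let $M$ be PL. Choose finitely many PL maps $M\to\mathbb R^m$ that restrict to charts on the members of an open cover, and append them to a PL embedding of $M$. The charts become coordinate projections. After refining the cover, their inverses extend to PL maps on $\mathbb R^m$ with finitely many pieces. By [3, 19], every such map is a ReLU network with two hidden layers. ∎

### 6.2 Direct Applications

**Low Dimensions and Pose Spaces.** Every closed manifold of dimension at most three has depth one. So do spheres, real projective spaces and compact Lie groups.

**Four-Manifolds.** By the signature theorem, a closed oriented smooth four-manifold has depth one exactly when its signature is zero. Thus $\mathbb{CP}^2\#\overline{\mathbb{CP}}{}^2$ has depth one, while $\mathbb{CP}^2\#\mathbb{CP}^2$ has depth two.

**Shape Spaces.** The shapes of $k$ labelled planar landmarks, up to translation, rotation and scale, form $\mathbb{CP}^{k-2}$ [6]. Its first rational Pontryagin class is nonzero for $k\ge4$. So the space of triangles has depth one, and the space of quadrilaterals has depth two.

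**Beyond Homotopy Type.** The $J$-homomorphism has finite image. Hence some linear $S^5$-bundle over $S^4$ is fiber homotopy trivial and has nonzero first Pontryagin class. Its total space has depth two, although it is homotopy equivalent to $S^4\times S^5$, which has depth one. No homotopy invariant of the data manifold therefore determines its depth.

**Smoothability.** Kervaire's PL ten-manifold [7] has no cohomology in degrees $4$ and $8$, but it is not smoothable. It has depth two, so neither part of condition 3 can be omitted.

## 7 Conclusion

Whether one ReLU layer can reconstruct a closed manifold, chart by chart, is decided by smoothability and the rational Pontryagin classes. For smooth manifolds there is a dichotomy: either $2m$ hidden neurons per chart suffice, or no width does.

The obstruction concerns patches that agree exactly on their overlaps, and it does not prevent approximation by patches that disagree slightly. Two questions remain open. The first is how large that disagreement must be, for a given width and number of charts, when a Pontryagin class is nonzero. The second is whether a manifold of depth two always has an atlas with one layer in each encoder and one in each decoder.
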